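# The Value of Random Timing in Long Staggered Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that exploit random treatment timing can be much more precise than difference-in-differences, but they are generally biased when adoption cohorts differ in outcome levels. We determine how much precision it costs to remove this bias when the target is an effect on the treated. For linear estimators and any nonsingular outcome covariance, we give a sharp finite-sample bound on the cost of assuming only parallel trends. Under upper and lower bounds on outcome variances, the cost vanishes in balanced rollouts with many dates and a short horizon. For unrestricted estimators, we require unbiasedness whenever timing is independent of untreated trends. In a balanced rollout with $K$ dates, horizon $h$, bounded outcome changes and $M$ possible initial levels, the worst-case cost as a fraction of the worst-case variance is of exact order $\psi=\min\{1,(h+1)\log M/K\}$. An explicit modification of any fixed adjustment rule attains this order in every finite population. If timing instead depends on lagged outcomes and overlap holds, the oracle robust estimator has bias of order at most $\sqrt\psi$, which is also unimprovable. No result assumes stationarity.

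## 1 Introduction

Many programs reach different units at different dates, and the resulting panel can be analyzed under either of two assumptions. Parallel trends justifies difference-in-differences (DiD). Random timing is stronger, and Roth and Sant'Anna (2023), hereafter RS, show that it justifies more precise estimators. In their application, standard errors fall by factors of 1.4 to 8.4 relative to a standard DiD estimator. But their estimator is generally biased if cohorts have parallel trends and different levels. The researcher appears to face a choice between precision and robustness.

This paper shows that, for short-run effects on the treated, the choice largely disappears when adoption is spread over many dates. It also determines how many dates are needed.

To see why, start with two periods. DiD predicts a unit's untreated change by a constant, whereas random timing lets the prediction depend on the first-period level. Let $m_t$ be the smallest variance of a combination of the first $t$ untreated outcomes with weights summing to one. The variance of DiD is $m_1/m_2$ times that of the best linear adjustment, and this ratio can be arbitrarily large.

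Now let a cohort adopt in each period $k=2,\dots,T$, and let both estimators adjust linearly for past changes. We show that the variance ratio for the instantaneous effect at date $k$ is $m_{k-1}/m_k$. Hence

$$\prod_{k=2}^T\frac{\text{best variance under parallel trends at date }k}{\text{best variance under random timing at date }k}=\frac{m_1}{m_T}.$$

Whenever the level helps to predict a change, observing that change reveals something about the level. An estimator that sees only changes is then at less of a disadvantage at the next date. The advantage of random timing is a fixed total, which a long rollout divides among its cohorts.

We develop this observation into four results.

First, we treat linear estimators, a class that contains the RS oracle estimator for every choice of adjustment variables. For any cohort sizes and any nonsingular covariance, requiring unbiasedness under parallel trends multiplies the optimal variance by at most $\kappa^\pi$. Here $\kappa\le m_1/m_T$, and $\pi$ is the largest share of the variance due to any $h+1$ consecutive dates, where $h$ is the horizon of the target. The bound can hold with equality.

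Second, we allow adjustment by an arbitrary fixed function of the outcome history. We construct a companion estimator that is exactly unbiased when timing is independent of untreated trends, however it is related to levels. With bounded changes and finitely many initial levels, we bound its extra variance under random timing in every finite population.

Third, we compare all unbiased estimators. In a balanced rollout with $K$ dates, bounded changes and $M$ initial levels, the cost of robustness is uniformly negligible if and only if $(h+1)\log M=o(K)$. We also find the leading constant.

Fourth, we let timing depend on lagged outcomes and on an unobserved time-invariant confounder. With overlap and a finitely valued level and confounder, the bias of the oracle robust estimator is of order at most $\sqrt{(h+1)/K}$. Thus the choice between fixed-effects and lagged-outcome adjustment also fades in long rollouts. We show that it can fade no faster.

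Random timing can remain valuable for long horizons, and for extrapolating heterogeneous effects to the whole population. We quantify both. Our bounds concern fixed or oracle adjustment rules, and we discuss estimated rules only for fixed $T$.

**Related Literature.** We use the design-based framework of Athey and Imbens (2022) and RS, who extend the covariate adjustment of Lin (2013) to rollouts. Efficient estimation under parallel trends is studied by Borusyak, Jaravel and Spiess (2024) and X. Chen, Sant'Anna and Xie (2025); see also Chaudhuri (2026). Our linear estimator is an optimally weighted DiD of that kind. The contribution is the comparison with what random timing allows.

The closest precedents use an error-components model. In that model, random-effects and fixed-effects estimators merge in long panels (Maddala, 1971), as do covariance adjustment and DiD with many baseline periods (Frison and Pocock, 1992; McKenzie, 2012). Similarly, long pre-treatment histories control latent confounding when they are sufficiently informative about it (Abadie, Diamond and Hainmueller, 2010; Arkhangelsky and Hirshberg, 2023). Our argument needs neither structure, because it averages over adoption dates. Angrist and Pischke (2009) and Ding and Li (2019) discuss the choice between fixed effects and lagged outcomes. Armstrong, Kline and Sun (2025) study the general trade-off between a robust estimator and a restricted one.

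Our tools come largely from sequential prediction. J. Chen (2023) observed that a random treatment date turns a regret bound into a risk bound for synthetic control. The linear argument is related to recursive residuals (Brown, Durbin and Evans, 1975). We also use exponential weighting (Cesa-Bianchi and Lugosi, 2006), interleaving for delayed feedback (Weinberger and Ordentlich, 2002), and Solomonoff's (1978) method of bounding cumulative prediction error by information. The benchmark in Theorem 2.3(i) adapts Godambe and Joshi (1965) and has the form familiar from Robins, Rotnitzky and Zhao (1994).

## 2 Model and Theoretical Results

### 2.1 Model

There are $N$ units and $T$ periods. Unit $i$ is first treated at $G_i\in\mathcal K\cup\{\infty\}$, where $\mathcal K\subseteq\{2,\dots,T\}$ has $K$ elements. The cohort sizes $N_g\ge1$, including $N_\infty$, are fixed. If all units are eventually treated, we end the panel just before the last cohort adopts. Let $T_0=\min\mathcal K-1$.

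Potential outcomes are $Y_{it}(g)$, and we observe $G_i$ and $Y_{it}=Y_{it}(G_i)$. Write $y_{it}=Y_{it}(\infty)$ and $\Delta y_{it}=y_{it}-y_{i,t-1}$. The histories of levels and of changes before period $k$ are $y_{i,<k}$ and $\Delta y_{i,<k}$. We maintain the following assumption throughout.

**Assumption 1** (No anticipation). $Y_{it}(g)=y_{it}$ for $t<g$.

We compare three assumptions on timing.

**Assumption RT** (Random timing). Potential outcomes are fixed, and $G$ is uniform over assignments with the given cohort sizes.

**Assumption FE** (Random timing up to fixed effects). $Y_{it}(g)=\alpha_i+Y^0_{it}(g)$, where $(Y^0,G)$ satisfies RT and $(\alpha_1,\dots,\alpha_N)$ is an arbitrary function of $G$.

**Assumption PT** (Parallel trends). For each $t$, the expected cohort mean of $\Delta y_{it}$ is the same in all cohorts. The joint law of outcomes and timing is otherwise arbitrary.

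RT implies FE, and FE implies PT. Assumption FE is a two-way fixed-effects model whose errors are independent of timing.

**Notation.** For an attribute $X_i$, let $\bar X_k$ and $\bar X_{>k}$ be its means among units with $G_i=k$ and $G_i>k$. Let $N_{>k}$ count the latter, and put

$$C_k(X)=\bar X_k-\bar X_{>k},\qquad c_k=\frac1{N_k}+\frac1{N_{>k}},\qquad \lambda_k=\frac{N_k}{N_k+N_{>k}}.$$

Finite-population moments $\mathrm{Var}_N$ and $\mathrm{Cov}_N$ use the divisor $N-1$, and $\Sigma=\mathrm{Var}_N(y_i)$. Sums over $k$ run over $\mathcal K$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

### 2.2 Target Parameters

Parallel trends identifies effects on the treated, so these are the targets that the three assumptions have in common. For fixed weights, not all zero, let

$$\theta=\sum_{g\in\mathcal K}\sum_{t\ge g}w_{gt}\,\frac1{N_g}\sum_{i:G_i=g}\{Y_{it}(g)-y_{it}\}.$$

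The target has *horizon* $h$ if $w_{gt}=0$ for $t>g+h$. An estimator is *unbiased* under an assumption if $E[\hat\theta-\theta]=0$ whenever the assumption holds. Its *variance* is then $E(\hat\theta-\theta)^2$.

If effects vary over cohorts and periods but not over units, $\theta$ equals the population average effect studied by RS. Proposition 2.1 treats that parameter in general.

**Example 1** (Balanced rollout). Let $\mathcal K=\{2,\dots,K+1\}$, with $n$ units adopting at each date. Let $h+1\le K$, $T=K+h+1$ and $N_\infty\ge(h+1)n$. The target is the event-study effect at lag $h$, so $w_{g,g+h}=1/K$ and all other weights are zero.

### 2.3 Class of Estimators Considered

We start from a chained DiD estimator (cf. Bellégo, Benatia and Dortet-Bernadet, 2025),

$$\hat\theta^{DD}=\sum_{g\in\mathcal K}\sum_{t\ge g}w_{gt}\sum_{s=g}^t\left\{(\overline{\Delta Y_s})_g-(\overline{\Delta Y_s})_{>s}\right\}.$$

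A *rule* $f$ consists of a fixed function $f_k(y_{i,<k})$ for each $k\in\mathcal K$. It defines the estimator

$$\hat\theta_f=\hat\theta^{DD}-\sum_kC_k(f_k).$$

We call $f$ a *trend rule* if each $f_k$ depends only on $\Delta y_{i,<k}$.

The contrasts $C_k(y_t)$ with $k>t$ span all period-$t$ comparisons among untreated cohorts. Moreover, $\hat\theta^{DD}$ differs from the unadjusted difference in means by a sum of such comparisons. Linear rules therefore give exactly the RS class with the largest possible vector of adjustment variables.

For $t\ge k$, let $u_{kt}=w_{kt}+\lambda_k\sum_{g<k}w_{gt}$, which is zero for $t>k+h$. Define

$$Z_{ik}=\sum_{t\ge k}u_{kt}(y_{it}-y_{i,k-1}),\qquad a_k=\sum_{t\ge k}|u_{kt}|,\qquad \omega=\max_kc_ka_k^2.$$

**Lemma 2.1.** For every rule, $\hat\theta_f-\theta=\sum_kC_k(Z_k-f_k)$. Under RT, $\hat\theta_f$ is unbiased with variance

$$V(f)=\sum_kc_k\mathrm{Var}_N(Z_k-f_k).$$

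For a trend rule the same holds under FE. A linear rule is unbiased under PT if and only if it is a trend rule.

Estimation thus reduces to $K$ forecasting problems, and robustness forbids the forecaster from using the level.

**Example 1** (continued). With $\rho=(h+1)n/N_\infty\le1$,

$$\frac1K\le a_k\le\frac{1+\rho}K,\qquad \frac1n\le c_k\le\frac{1+\rho}n,\qquad \omega\le\frac{(1+\rho)^3}{nK^2}\le\frac8{nK^2}.\tag{1}$$

### 2.4 Linear Estimators

Let $V_k^{RT}$ be the minimum of $c_k\mathrm{Var}_N(Z_k-f_k)$ over linear rules, and $V_k^{PT}$ the minimum over linear trend rules. Their sums $V^{RT}$ and $V^{PT}$ are the oracle variances without and with the requirement of unbiasedness under PT. Define

$$m_t=\min_{b_1+\dots+b_t=1}\mathrm{Var}_N\Big(\sum_{s\le t}b_sy_s\Big),\qquad \kappa=\frac{m_{T_0}}{m_T},\qquad \pi=\max_t\sum_{k:\,t-h\le k\le t}\frac{V_k^{PT}}{V^{PT}}.$$

**Theorem 2.1.** Suppose RT holds and $\Sigma$ is positive definite.

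(i) For every design and every target of horizon $h$,
$$V^{RT}\le V^{PT}\le\kappa^\pi\,V^{RT}.$$

(ii) Suppose $h=0$, $\mathcal K=\{T_0+1,\dots,T\}$ and every $w_{kk}\ne0$. Then $\prod_kV_k^{PT}/V_k^{RT}=\kappa$. For each such design with $N>T$ and each $\kappa\ge1$, some population has $\pi=1/K$ and attains the upper bound in (i).

The quantity $\kappa$ matters only through its logarithm. With 50 dates that contribute equally to an instantaneous effect, even $\kappa=1000$ allows random timing to reduce the standard error by less than 7%.

**Corollary 2.1.** In the balanced rollout, suppose the eigenvalues of $\Sigma$ are at least $\sigma^2>0$. Suppose also that $y_1$ and every change over at most $h+1$ periods have variance at most $A\sigma^2$. Then

$$V^{PT}/V^{RT}\le(AT)^{8A(h+1)/K}.$$

For fixed $A$, the ratio tends to one if $(h+1)\log K=o(K)$.

These conditions allow unit roots, structural breaks and time-varying factor structure.

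### 2.5 Nonlinear Adjustment

Random timing also permits nonlinear rules. Parallel trends restricts only means and does not generally keep such rules unbiased, so we now ask for unbiasedness under FE.

**Assumption 2** (Bounded changes). For each $s<t\le s+h+1$, the values of $y_{it}-y_{is}$ lie in an interval of length $B$.

Fix any rule $f$ and a set $\mathcal M$ of $M$ candidate initial levels. The idea is to discard each unit's level, try every candidate in its place, and favor the candidates that have forecast well. Working with pairs of units makes time effects cancel.

For $v\in\mathcal M$, let $y^v_{is}=v+y_{is}-y_{i1}$. For a pair $(i,j)$, let $F_k^{vv'}$ be $f_k(y^v_{i,<k})-f_k(y^{v'}_{j,<k})$, truncated to $[-Ba_k,Ba_k]$. Let $F_k(i,j)$ be the average of these $M^2$ forecasts with weights proportional to

$$\exp\Big\{-\frac1{8B^2\omega}\sum_{\substack{l\in\mathcal K,\ l<k\\ l\equiv k\ (\mathrm{mod}\ h+1)}}c_l\big(Z_{il}-Z_{jl}-F_l^{vv'}\big)^2\Big\}.$$

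Every $l$ in the sum has $l+h<k$. Hence $F_k(i,j)$ uses only changes before $k$, and it is observed when $G_i,G_j\ge k$. The *companion estimator* is

$$\tilde\theta_f=\hat\theta^{DD}-\sum_k\frac1{N_kN_{>k}}\sum_{i:G_i=k}\ \sum_{j:G_j>k}F_k(i,j).$$

**Theorem 2.2.** For every rule $f$, $\tilde\theta_f$ is unbiased under FE. Under RT, in every finite population that satisfies Assumption 2 and has all $y_{i1}\in\mathcal M$,

$$E(\tilde\theta_f-\theta)^2\le V(f)+8(h+1)B^2\omega\log M.$$

The rule need not be smooth or correctly specified, and cohorts may consist of single units. In the balanced rollout the added term is at most $64B^2(h+1)\log M/(nK^2)$.

### 2.6 Bounds for All Unbiased Estimators

To compare arbitrary estimators, we draw the $N$ units' potential outcomes independently from a law $P$ with bounded support, and then assign timing at random. The *risk* is the mean squared error over both steps. Estimators may be any measurable functions of the data that are bounded on bounded sets. Define

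$$R^{RT}=\sum_kc_k\,E\,\mathrm{Var}(Z_k\mid y_{<k}),\qquad R^{FE}=\sum_kc_k\,E\,\mathrm{Var}(Z_k\mid\Delta y_{<k}).$$

For $M\ge2$, let $\mathcal P_M$ contain the laws that satisfy Assumption 2 and under which $y_1$ takes at most $M$ values. Let $\psi=\min\{1,(h+1)\log M/K\}$.

**Theorem 2.3.**

(i) $R^{RT}$ is the smallest risk of an estimator that is unbiased under RT, and $R^{FE}$ is the smallest risk of one that is unbiased under FE.

(ii) Under Assumption 2,
$$0\le R^{FE}-R^{RT}\le\tfrac12(h+1)B^2\omega\,I(y_1;\Delta y).$$

(iii) In the balanced rollout,
$$\frac{B^2\psi}{8nK}\le\sup_{P\in\mathcal P_M}\big(R^{FE}-R^{RT}\big)\le\frac{4B^2\psi}{nK}.$$
If $K\to\infty$ and $N_\infty/n\to\infty$ with $h$ and $M$ fixed, the supremum equals
$$(1+o(1))\,\frac{B^2(h+1)\log M}{2nK^2}.$$

The worst-case risk in the balanced rollout is of order $B^2/(nK)$. On that scale, robustness is uniformly free exactly when $(h+1)\log M=o(K)$. Part (ii) also covers continuous levels whenever the information is finite.

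Taking $f_k=E[Z_k\mid y_{<k}]$ and averaging over populations shows that Theorem 2.2 is sharp up to a constant factor in the balanced rollout when $(h+1)\log M\le K$.

### 2.7 Selection on Lagged Outcomes

RS ask whether the robustness of their two-period estimator to selection on lagged outcomes extends to staggered timing. We show that an approximate version can be had together with exact robustness to fixed effects.

Let $P$ now be a joint law for a unit's potential outcomes, its date $G$, and a time-invariant variable $U$, with $P(G=g)=N_g/N$. Cohort $g$ consists of $N_g$ independent draws from $P(\cdot\mid G=g)$.

**Assumption 3** (Dynamic selection). For each $k\in\mathcal K$, $P(G=k\mid U,\Delta y)$ depends only on $(U,\Delta y_{<k})$. Also $P(G=\infty\mid U,\Delta y)\ge\eta>0$.

With $U=y_1$, this is unconfoundedness given lagged outcomes. The variable $U$ may also contain unobserved components that affect outcomes in any way. We measure the strength of selection by

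$$\chi=\max_k\,(E\ell_k^2)^{1/2},\qquad \ell_k=\frac{P(G=k\mid U,\Delta y)}{P(G=k)}-\frac{P(G>k\mid U,\Delta y)}{P(G>k)}.$$

Let $q_t$ be the observable law of $\Delta y_t$ given $\Delta y_{<t}$ and $G>t$. Let $Q$ be the law obtained by chaining these transitions, as in Robins (1986). Consider the oracle trend rule $f_k^Q=E_Q[Z_k\mid\Delta y_{<k}]$. It uses neither $U$ nor the level.

**Theorem 2.4.** Suppose Assumption 2 holds.

(i) If $G$ is independent of $\Delta y$, then $\hat\theta_{f^Q}$ has zero bias and risk $R^{FE}$.

(ii) Under Assumption 3,
$$\big|E[\hat\theta_{f^Q}-\theta]\big|\le B\chi\Big\{\frac{(h+1)\,I(U;G,\Delta y)}{2\eta}\sum_ka_k^2\Big\}^{1/2}.$$
In the balanced rollout, if $U$ takes at most $M$ values, the absolute bias is at most $2B\chi\sqrt{\psi/\eta}$.

(iii) In the balanced rollout with $N_\infty\ge nK$, there are two laws that satisfy Assumption 2 and give the same distribution of the data. One satisfies Assumption 3 with $U=y_1$ taking at most $M$ values, $\eta=e^{-3}$ and $\chi\le3$. Under the other, $G$ is independent of $\Delta y$. Their values of $E\theta$ differ by at least $cB\sqrt\psi$, for a universal constant $c>0$.

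By (iii), every estimator has absolute bias at least $cB\sqrt\psi/2$ under one of the two laws. Part (ii) shows that the bias vanishes in long rollouts. It does not show that the bias is small relative to the standard error.

### 2.8 Implications for Existing Estimators

A comparison of the RS estimator with standard DiD combines two gains. One comes from using pre-treatment changes efficiently, which parallel trends already allows. The other comes from using levels, and is bounded by Theorem 2.1.

For an illustration, let outcomes be serially uncorrelated with equal variances, and let $h=0$. Relative to $V_k^{RT}$, standard DiD has variance 2 at date $k$, and the best linear trend rule has variance $k/(k-1)$. Take equally weighted cohorts of equal size in periods 17 to 72, which is the span of the RS application, and a large never-treated group. The standard-error ratios are then 1.41 and 1.01. RS report 1.39 for the first ratio in their baseline simulation. We have not reanalyzed their data, but the example shows that a gain of that size need owe almost nothing to random timing.

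### 2.9 Extensions and Practical Considerations

For the population average effect, random timing has a further use. Let $\tau_{ig}=\sum_tw_{gt}\{Y_{it}(g)-y_{it}\}$ and $\bar\theta=N^{-1}\sum_i\sum_{g\in\mathcal K}\tau_{ig}$. Let $L_t$ be the combination attaining $m_t$, and define

$$\zeta_{ik}=(1-\lambda_k)\tau_{ik}-\lambda_k\sum_{g\in\mathcal K,\,g>k}\tau_{ig},\qquad H=\sum_k\frac{c_k\,\mathrm{Cov}_N(\zeta_k,L_{k-1})^2}{m_{k-1}}.$$

**Proposition 2.1.** Under the conditions of Theorem 2.1, let $\Gamma$ be the increase in the minimal variance for $\bar\theta$ when linear rules are restricted to trend rules. Then $|\sqrt\Gamma-\sqrt H|\le\sqrt{V^{PT}-V^{RT}}$.

What remains in a long rollout is therefore $H$. It reflects effect heterogeneity that levels predict and past changes do not, and it need not vanish.

The linear bound also extends to unit-specific trends and other known factors. Let $\Lambda$ be a known $T\times d$ matrix whose first $T_0$ rows have rank $d$. Let $\Lambda_t$ and $\Sigma_t$ denote restrictions to the first $t$ periods.

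**Proposition 2.2.** Replace PT by the assumption that the expected mean untreated path of cohort $g$ is $\gamma+\Lambda\alpha_g$, with $\gamma$ and the $\alpha_g$ unrestricted. Define $V_k^{PT}$ using the linear rules that are unbiased under this assumption. Then Theorem 2.1(i) holds with $m_t=1/\det(\Lambda_t'\Sigma_t^{-1}\Lambda_t)$.

**Remark 1** (Long horizons). Since $\pi\le1$, the ratio $V^{PT}/V^{RT}$ is at most $\kappa$ for every target. Suppose $\Sigma=\sigma_\alpha^2\mathbf1\mathbf1'+\Sigma_\epsilon$, where $\Sigma_\epsilon$ has eigenvalues in $[\sigma^2,A\sigma^2]$. Then $\sigma^2/t\le m_t-\sigma_\alpha^2\le A\sigma^2/t$, so
$$\kappa\le\min\{AT/T_0,\ 1+A\sigma^2/(T_0\sigma_\alpha^2)\}.$$
The second bound recovers the classical error-components result.

**Remark 2** (Estimated rules). Fix $T$ and the cohort shares, and let $N\to\infty$. Suppose a trend rule is linear in finitely many functions $X$ of past changes. This covers linear rules, and $f^Q$ for finitely valued outcomes. If the coefficients are estimated consistently and each $C_k(X)=O_p(N^{-1/2})$, estimation changes $\hat\theta_f$ by $o_p(N^{-1/2})$. We make no claim about learning the oracle rule when $T$ grows.

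**Remark 3** (Randomization tests). A statistic that depends only on $G$ and within-unit changes has the same distribution under FE as under RT for $Y^0$. Permutation tests of the sharp null based on such statistics, including $\tilde\theta_f$, are therefore exact under FE.

## 3 Conclusion

Random timing allows an estimator to use outcome levels, and the total value of doing so is limited by how much outcome changes can reveal about those levels. Under the conditions above, this value is negligible for short-run effects on the treated in a rollout with many dates. A researcher in that setting can have nearly the precision of the random-timing analysis without assuming that cohorts are balanced in levels. The stronger assumption matters most with few dates, long horizons, or effects that must be extrapolated beyond the treated.

## A Proofs

Write $k^+=\min(k+h,T)$. We use the chain rules for relative entropy and mutual information. We also use Pinsker's inequality in the following form: if $Z$ lies in an interval of length $D$ under both $\mu$ and $\nu$, then

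$$(E_\mu Z-E_\nu Z)^2\le\tfrac12D^2\,\mathrm{KL}(\mu\|\nu).\tag{2}$$

**Lemma A.1.** Let $r_k(i,j)=-r_k(j,i)$ be fixed arrays, and put
$$S_k=\frac1{N_kN_{>k}}\sum_{i:G_i=k}\ \sum_{j:G_j>k}r_k(i,j).$$
If $G$ is uniform, then $\sum_kS_k$ has mean zero and variance at most
$$\sum_k\frac{c_k}{2N(N-1)}\sum_{i\ne j}r_k(i,j)^2.$$
If $r_k(i,j)=X_{ik}-X_{jk}$, then $S_k=C_k(X_k)$ and the variance equals $\sum_kc_k\mathrm{Var}_N(X_k)$.

*Proof.* Reveal the cohorts in date order. Just before date $k$, the set $\mathcal R=\{i:G_i\ge k\}$ is known, and cohort $k$ is a simple random sample from it. Let $m=|\mathcal R|$ and $x_i=m^{-1}\sum_{j\in\mathcal R}r_k(i,j)$.

Antisymmetry gives $\sum_{i\in\mathcal R}x_i=0$ and $S_k=C_k(x)$. Thus $S_k$ has conditional mean zero and conditional variance $c_k\sum_{\mathcal R}x_i^2/(m-1)$. With sums over $\mathcal R$,

$$\sum_{i,j}r_k(i,j)(x_i-x_j)=2m\sum_ix_i^2=\sum_{i,j}(x_i-x_j)^2.$$

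By Cauchy–Schwarz, $2m\sum_ix_i^2\le\sum_{i,j}r_k(i,j)^2$, with equality for arrays of differences.

Each $S_k$ is known once cohort $k$ is revealed, so the $S_k$ are martingale differences. Each pair belongs to $\mathcal R$ with probability $m(m-1)/\{N(N-1)\}$. Taking expectations and summing over $k$ proves the claim. ∎

### Proof of Lemma 2.1

Since $\bar X_{\ge k}-\bar X_{>k}=\lambda_kC_k(X)$, for $s\ge g$ we have

$$\bar X_g-\bar X_{>s}=C_g(X)+\sum_{g<k\le s}\lambda_kC_k(X).\tag{3}$$

By Assumption 1, $\hat\theta^{DD}-\theta$ is the expression for $\hat\theta^{DD}$ with $y$ in place of $Y$. Apply (3) to $X=\Delta y_s$ and collect the terms in $C_k$. This gives $\hat\theta^{DD}-\theta=\sum_kC_k(Z_k)$.

The claims under RT now follow from Lemma A.1. For a trend rule, $Z_k-f_k$ does not involve $\alpha$, which gives the claims under FE.

For a linear trend rule, each $C_k(Z_k-f_k)$ is a combination of cohort differences in mean changes, and so has mean zero under PT. Conversely, let $b_k$ be the coefficient vector of a linear $Z_k-f_k$. Under FE with shifts that are constant within cohorts, the bias is $\sum_k(b_k'\mathbf1)C_k(\alpha)$. The numbers $C_k(\alpha)$ can be chosen freely by working backward from the last cohort. Unbiasedness therefore forces every $b_k'\mathbf1=0$. The coefficients of $Z_k$ sum to zero, so those of $f_k$ must too. ∎

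### Proof of Theorem 2.1 and Proposition 2.2

*Part (i).* We treat general $\Lambda$; parallel trends is the case $\Lambda=\mathbf1$. Let $\mathcal F_t$ be the space of combinations $b'y$ of the first $t$ outcomes, with inner product $\mathrm{Cov}_N$. Let $\mathcal D_t$ be the subspace with $\Lambda'b=0$. By the argument just given, a linear rule is unbiased exactly when $Z_k-f_k\in\mathcal D_{k^+}$ for each $k$. Such rules exist because $\Lambda_{k-1}$ has rank $d$.

For $t\ge T_0$, define
$$\Omega_t=(\Lambda_t'\Sigma_t^{-1}\Lambda_t)^{-1},\qquad L_t=\Omega_t\Lambda_t'\Sigma_t^{-1}(y_1,\dots,y_t)'.$$
Then $m_t=\det\Omega_t$, and $\mathrm{Cov}_N(L_t,b'y)=\Omega_t\Lambda'b$ for $b'y\in\mathcal F_t$. Hence the components of $L_t$ span the orthogonal complement of $\mathcal D_t$ in $\mathcal F_t$. The same formula gives $\mathrm{Var}_N(L_t)=\Omega_t$ and $\mathrm{Var}_N(L_s-L_t)=\Omega_s-\Omega_t$ for $s\le t$.

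Let $r_k=Z_k-f_k$ be the optimal restricted residual. It is orthogonal to $\mathcal D_{k-1}$ by optimality, and to $L_{k^+}$ because it lies in $\mathcal D_{k^+}$. Lifting the restriction therefore lowers its variance by

$$\max_{x\ne0}\frac{\mathrm{Cov}_N\big(r_k,\,x'(L_{k-1}-L_{k^+})\big)^2}{x'\Omega_{k-1}x}\le\mathrm{Var}_N(r_k)\Big(1-\min_{x\ne0}\frac{x'\Omega_{k^+}x}{x'\Omega_{k-1}x}\Big),\tag{4}$$

where the inequality is Cauchy–Schwarz. The eigenvalues of $\Omega_{k-1}^{-1}\Omega_{k^+}$ lie in $(0,1]$, so the smallest is at least their product. It follows that
$$V_k^{RT}\ge V_k^{PT}\,m_{k^+}/m_{k-1}.$$

Put $s_k=V_k^{PT}/V^{PT}$. By Jensen's inequality,

$$\log\frac{V^{PT}}{V^{RT}}\le\sum_ks_k\log\frac{m_{k-1}}{m_{k^+}}=\sum_{t>T_0}\log\frac{m_{t-1}}{m_t}\sum_{k:\,t-h\le k\le t}s_k\le\pi\log\kappa.$$

The inequality $V^{RT}\le V^{PT}$ holds because the classes are nested.

*Part (ii).* Both $r_k$ and $L_{k-1}-L_k$ lie in the one-dimensional orthogonal complement of $\mathcal D_{k-1}$ in $\mathcal D_k$. So (4) is an equality, $V_k^{PT}/V_k^{RT}=m_{k-1}/m_k$, and the product telescopes.

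Since $N>T$, we can choose attributes $e_1,\dots,e_T$ with identity covariance matrix. Put $\mu_t=\kappa^{-(t-T_0)/K}$ and

$$\Delta y_t=\sigma_te_t\quad(t\ge2),\qquad y_1=\sqrt{\mu_T}\,e_1+\sum_k\sqrt{\mu_{k-1}-\mu_k}\,e_k.$$

Then $m_t=\mu_t$ for $t\ge T_0$, and $V_k^{PT}=c_kw_{kk}^2\sigma_k^2$. Choose positive $\sigma_t$ that make these terms equal. Then $\pi=1/K$, and every ratio $V_k^{PT}/V_k^{RT}$ equals $\kappa^{1/K}$. ∎

### Proof of Corollary 2.1

We have $m_1\le A\sigma^2$ and $m_T\ge\sigma^2/T$, so $\kappa\le AT$. Taking $f_k=0$ and using (1) gives $V_k^{PT}\le8A\sigma^2/(nK^2)$. Every residual has coefficient $1/K$ on $y_{k+h}$, so $V_k^{PT}\ge\sigma^2/(nK^2)$. Hence $\pi\le8A(h+1)/K$. The last claim follows from $T\le2K$. ∎

### Proof of Theorem 2.2

Swapping $(i,v)$ with $(j,v')$ shows that $F_k$ is antisymmetric. So is $r_k(i,j)=Z_{ik}-Z_{jk}-F_k(i,j)$, which depends only on untreated changes. By Lemma 2.1, $\tilde\theta_f-\theta=\sum_kS_k$ for these arrays. Lemma A.1 then gives unbiasedness under FE.

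For the variance, fix a pair $(i,j)$ and a residue class of dates modulo $h+1$. Let $\beta=1/(8B^2\omega)$ and $z_k=Z_{ik}-Z_{jk}$. Assumption 2 gives $|z_k|\le Ba_k$. For $|F|\le Ba_k$ we therefore have $2\beta c_k(z_k-F)^2\le1$, so $F\mapsto\exp\{-\beta c_k(z_k-F)^2\}$ is concave on that interval.

The sum of the unnormalized weights starts at $M^2$. By Jensen's inequality, date $k$ multiplies it by at most $\exp\{-\beta c_kr_k(i,j)^2\}$. Its final value is at least the weight of the true levels $(v,v')=(y_{i1},y_{j1})$. Truncation can only reduce the errors of that candidate. Taking logarithms and adding the $h+1$ residue classes gives

$$\sum_kc_kr_k(i,j)^2\le\sum_kc_k(e_{ik}-e_{jk})^2+16(h+1)B^2\omega\log M,$$

where $e_{ik}=Z_{ik}-f_k(y_{i,<k})$. Sum over $i\ne j$, divide by $2N(N-1)$, and apply Lemma A.1. ∎

### Proof of Theorem 2.3

*Part (i).* Let $f_k$ be a bounded version of $E[Z_k\mid y_{<k}]$, and let $e_k=Z_k-f_k$. By Lemma 2.1, $\hat\theta_f$ has risk $R^{RT}$. Let $\hat\theta$ be any estimator unbiased under RT, and put $D=\hat\theta-\hat\theta_f$. Then $D$ has randomization mean zero in every population.

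Fix a unit $i$. Let $\phi_g(o)$ be the mean of $D$ when unit $i$ has date $g$ and observed path $o$, integrating over the other units and their dates. For every schedule of potential outcomes of unit $i$,

$$\sum_gN_g\,\phi_g(Y_i(g))=0.\tag{5}$$

For finite $g$, the post-treatment entries of $Y_i(g)$ can be changed without affecting any other term of (5). So $\phi_g$ depends only on $y_{i,<g}$. By (5) again, $\sum_{g>k}N_g\phi_g=-\sum_{g\le k}N_g\phi_g$ depends only on $y_{i,<k}$.

The contribution of unit $i$ to $E[D\,C_k(e_k)]$ is

$$\frac1NE\Big[e_{ik}\Big(\phi_k-\frac1{N_{>k}}\sum_{g>k}N_g\phi_g\Big)\Big].$$

This is zero because $E[e_{ik}\mid y_{i,<k}]=0$. Hence $\hat\theta$ has risk $R^{RT}+ED^2$.

Now let $\hat\theta$ be unbiased under FE. Compare $\alpha=0$ with an $\alpha$ that is nonzero at a single assignment. The two unbiasedness equations show that $\hat\theta$ is unchanged when any constant is added to a unit's observed path. Repeat the argument with $f_k=E[Z_k\mid\Delta y_{<k}]$. Each $\phi_g$ with $g$ finite now depends only on $\Delta y_{i,<g}$, so the risk is $R^{FE}+ED^2$.

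*Part (ii).* By the law of total variance,

$$R^{FE}-R^{RT}=\sum_kc_k\,E\big(E[Z_k\mid y_1,\Delta y_{<k}]-E[Z_k\mid\Delta y_{<k}]\big)^2.\tag{6}$$

The variable $Z_k$ is a function of $\Delta y_k,\dots,\Delta y_{k^+}$ and lies in an interval of length $Ba_k$. By (2) and the chain rule, the $k$th term is at most

$$\tfrac12B^2\omega\sum_{t=k}^{k^+}I(y_1;\Delta y_t\mid\Delta y_{<t}).$$

Each $t$ occurs for at most $h+1$ values of $k$, and the information terms sum over $t$ to $I(y_1;\Delta y)$.

*Part (iii).* We have $I(y_1;\Delta y)\le\log M$ and $R^{FE}\le K\omega B^2/4$. Together with part (ii) and (1), these give both upper bounds.

For the lower bounds, let $J=\lfloor K/(h+1)\rfloor$ and $t_j=1+j(h+1)$. Call $\{t_{j-1}+1,\dots,t_j\}$ *block* $j$, for $j=1,\dots,J$. Set $\Delta y_{t_j}=B\xi_j/2$ with $\xi_j\in\{-1,1\}$, and set all other changes to zero. Assumption 2 holds because any $h+1$ consecutive changes include at most one jump.

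For $k$ in block $j$, the history $\Delta y_{<k}$ reveals exactly $\xi_{<j}$. Also $Z_k$ is a multiple of $\xi_j$ with coefficient at least $B/(2K)$. By (6),

$$R^{FE}-R^{RT}\ge\frac{(h+1)B^2}{4nK^2}\sum_{j=1}^JE\big(E[\xi_j\mid y_1,\xi_{<j}]-E[\xi_j\mid\xi_{<j}]\big)^2.\tag{7}$$

Let $p=\min\{J,\lfloor\log_2M\rfloor\}$, and note that

$$(h+1)p/K\ge\psi/2,\qquad p/J\ge\psi/2.\tag{8}$$

Let $y_1$ encode $p$ independent fair signs. Take these as $\xi_1,\dots,\xi_p$, and make the remaining $\xi_j$ constant. The sum in (7) is then $p$, which proves the finite-sample bound.

For the leading constant, let $y_1$ be uniform on $\{1,\dots,M\}$. Given $y_1$, let the $\xi_j$ be independent with mean $\epsilon y_1/M$, where $\epsilon=J^{-1/4}$. Their average determines $y_1$ with probability tending to one. By Fano's inequality, $I(y_1;\xi)\to\log M$.

The relative entropy between signs with means $\mu$ and $\mu'$ has second derivative $1/(1-\mu^2)$ in $\mu$. For $\mu,\mu'\in[0,\epsilon]$ it is therefore at most $(\mu-\mu')^2/\{2(1-\epsilon^2)\}$. By the chain rule, the sum in (7) is at least
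$$2(1-\epsilon^2)\,I(y_1;\xi)=(2-o(1))\log M.\qquad∎$$

### Proof of Theorem 2.4

*Part (i).* If $G$ is independent of $\Delta y$, then $Q$ is the law of $\Delta y$. The estimation error depends only on $G$ and the changes, which are independent and identically distributed across all units. Its law is thus the same as in Theorem 2.3(i).

*Part (ii).* Let $p_t$ be the law of $\Delta y_t$ given $(U,\Delta y_{<t})$, and put $d_t=E\,\mathrm{KL}(p_t\|q_t)$. By Assumption 3, $P(G>t\mid U,\Delta y)$ depends only on $(U,\Delta y_{<t})$ and is at least $\eta$. Conditioning on $G>t$ therefore leaves $p_t$ unchanged. It also follows that $q_t$ is equivalent to the law of $\Delta y_t$ given $\Delta y_{<t}$, so Assumption 2 holds under $Q$.

Apply the chain rule to the sequence that reveals, for each $t$ in turn, first $1\{G>t\}$ and then $1\{G>t\}\Delta y_t$. Keeping only the terms of the second kind gives

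$$I(U;G,\Delta y)\ge\sum_tE\big[1\{G>t\}\,\mathrm{KL}(p_t\|q_t)\big]\ge\eta\sum_td_t.\tag{9}$$

Let $\delta_k=E[Z_k\mid U,\Delta y_{<k}]-f_k^Q$. By (2) and the chain rule,
$$E\delta_k^2\le\tfrac12B^2a_k^2\sum_{t=k}^{k^+}d_t.$$

By Lemma 2.1, the bias is $\sum_kE[(Z_k-f_k^Q)\ell_k]$. This equals $\sum_kE[\delta_k\ell_k]$, because $\ell_k$ is a function of $(U,\Delta y_{<k})$. Two applications of Cauchy–Schwarz bound its absolute value by

$$\chi\sum_k(E\delta_k^2)^{1/2}\le\frac{B\chi}{\sqrt2}\Big(\sum_ka_k^2\Big)^{1/2}\Big((h+1)\sum_td_t\Big)^{1/2}.$$

Now use (9). In the balanced rollout, $\sum_ka_k^2\le4/K$ and $I(U;G,\Delta y)\le\log M$. Also $|\delta_k|\le Ba_k$, so the absolute bias never exceeds $2B\chi$. These facts give the last claim.

*Part (iii).* We construct a law with selection on the level that cannot be detected from changes alone.

*Outcomes.* Use the blocks and the integer $p$ from the preceding proof, with $y_1$ encoding $p$ independent fair signs. Put $L=\lfloor J/p\rfloor$ and $\epsilon=1/(2\sqrt L)$. Divide the first $pL$ blocks into $p$ runs of $L$ blocks, and attach one sign to each run. Write $s_j$ for the sign attached to block $j$.

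Given $y_1$, let $\xi_1,\dots,\xi_{pL}$ be independent with means $\epsilon s_j$. Set $\Delta y_{t_j}=B\xi_j/2$ for $j\le pL$. All other untreated changes, and all treated outcomes, are zero.

*Timing.* Define recursively
$$\hat s_j=E[s_j\mid\xi_{<j},G>t_{j-1}],\qquad \beta_j=(h+1)n/N_{>t_{j-1}}.$$
For $j\le pL$, a unit untreated at $t_{j-1}$ adopts in block $j$ with probability
$$\beta_j\{1+(s_j-\hat s_j)/4\},$$
at a date chosen uniformly within the block. At any date $k$ after these blocks, the adoption probability is $\lambda_k$. Call the resulting law $P$.

Given past changes alone, the adoption probability at every date $k$ is $\lambda_k$. Hence $P(G=g)=N_g/N$.

The probabilities in the construction are at most $3/4$ and sum to at most $3/2$. Since $\log(1-x)\ge-2x$ on $[0,3/4]$, Assumption 3 holds with $U=y_1$ and $\eta=e^{-3}$. Because $N_\infty\ge N/2$, the two ratios defining $\ell_k$ lie in $[0,3]$ and $[0,2]$. So $\chi\le3$.

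*The second law.* Define $P'$ by keeping the observed data and redrawing the unobserved changes $\Delta y_{\ge G}$ from the transitions $q_t$. Adoption probabilities given past changes are constant, so the law of $(G,\Delta y)$ under $P'$ is the product of the law of $G$ and $Q$. Thus $G$ is independent of $\Delta y$.

*The difference in targets.* Let $k$ lie in block $j\le pL$, so that $y_{k+h}-y_{k-1}=B\xi_j/2$. Put $v_j=1-\hat s_j^2$. Bayes' rule gives

$$E_P[\xi_j\mid\xi_{<j},G=k]=\epsilon(\hat s_j+v_j/4),$$
$$E_{P'}[\xi_j\mid\xi_{<j},G=k]=\epsilon\,E_P[s_j\mid\xi_{<j},G>t_j]\le\epsilon\hat s_j.$$

It remains to bound $v_j$ from below on average. Fewer than $L$ of the variables in $\xi_{<j}$ depend on $s_j$, so $I(s_j;\xi_{<j})\le L\epsilon^2=1/4$. By (2), $E(E[s_j\mid\xi_{<j}])^2\le1/2$. Every function of $\xi_{<j}$ therefore has mean squared error at least $1/2$ for $s_j$. The law of $\xi_{<j}$ is the same given $G=k$ as given $G>t_{j-1}$, so

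$$E[v_j\mid G=k]\ge E\big[(s_j-\hat s_j)^2\,1\{G>t_{j-1}\}\big]\ge e^{-3}/2.$$

The first $pL$ blocks contain at least $K/4$ dates, and the other dates contribute equally under both laws. Hence
$$E_{P'}\theta-E_P\theta\ge\frac{e^{-3}B\epsilon}{64}.$$
By (8), $\epsilon\ge\tfrac12\sqrt{p/J}\ge\sqrt{\psi/8}$, which completes the proof. ∎

### Proof of Proposition 2.1

The mean of $X$ in cohort $g$ minus its population mean equals
$$(1-\lambda_g)C_g(X)-\sum_{k<g}\lambda_kC_k(X).$$
Hence $\theta-\bar\theta=\sum_kC_k(\zeta_k)$, and $\hat\theta_f-\bar\theta=\sum_kC_k(Z_k+\zeta_k-f_k)$.

The space $\mathcal F_{k-1}$ is the orthogonal sum of $\mathcal D_{k-1}$ and the span of $L_{k-1}$. By Lemma A.1,

$$\Gamma=\sum_k\frac{c_k\,\mathrm{Cov}_N(Z_k+\zeta_k,L_{k-1})^2}{m_{k-1}}.$$

The same expression with $\zeta_k=0$ is $V^{PT}-V^{RT}$. The claim follows from the triangle inequality in $\mathbb R^K$. ∎
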